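\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{The Limits of Voting and Other One-Round Sums\\ for Parallel Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel Voting Decision Tree (PV-Tree) shortlists attributes for a split by adding up the votes of $M$ machines, each holding $n$ i.i.d.\ samples with $d$ attributes. Its guarantee calls for the best attribute to lead in gain by a gap of order $\sqrt{(\log d)/n}$, which one machine can already detect alone. We study how far this gap can be reduced by any protocol that forms a shortlist of $K$ attributes from one sum of $B$-bit messages, when $n\ge\log d$ and the attributes may be dependent. With polynomially many machines, only a constant factor can be gained unless $KB\ge d^{1-\eta}$, for any fixed $\eta>0$. With more machines, the smallest gap is
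\[
\frac{\log^2 d}{\sqrt n\,\Lambda^{3/2}},\qquad \Lambda=\min\{n,\log(Md)\},
\]
up to a factor $O(\log^2(2\Lambda/\log d))$. Here the lower bound assumes $\Lambda\le e^{c\sqrt{\log d}}$ and $KB^2<e^{\sqrt{\log d}}$. The upper bound comes from a new protocol with $K=1$ and $B=O(\Lambda^2\log d)$. It assumes bounded losses, and that $n$ and the number of split points are polynomial in $d$. Within these ranges, adding machines reduces the gap only like $(\log M)^{-3/2}$, and a bias of about $((\log d)/n)^2$ survives any number of machines.
\end{abstract}

\section{Introduction}

Growing a decision tree requires finding, at each node, the attribute with the largest gain. When the samples are spread over many machines, the machines can add up their histograms of all $d$ attributes, but the messages then grow with $d$. Coarser histograms \cite{benhaim} do not remove this dependence. PV-Tree, due to Meng et al.\ \cite{meng}, first adds up votes. Each machine names its $k$ best attributes, and histograms are collected only for the $2k$ attributes with the most votes.

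Suppose that the best attribute leads all others by a gap $\Delta$. The error bound in \cite[Theorem 4.1]{meng} contains $d-k$ terms of the form $e^{-cn\Delta^2}$, so in the worst case it needs $\Delta$ of order $\sqrt{(\log d)/n}$. This gap does not shrink with the number $M$ of machines, although the pooled data resolve $\sqrt{(\log d)/(Mn)}$. It is natural to ask whether the machines could add up something better than votes. Addition is the operation provided by AllReduce and by secure aggregation, and it covers vote tallies, histograms and linear sketches. Two lines of earlier work bear on the question.\footnote{There are also nearly tight space bounds for approximating the best split point of one attribute in a worst-case stream \cite{pham,ta}. They concern the choice of a threshold, whereas we study the choice among attributes.}

\emph{Bounds on total communication}: Shamir \cite{shamir} and Braverman et al.\ \cite{braverman} showed that finding one coordinate with a small bias $\Delta$ takes about $d/(n\Delta^2)$ bits in total. Amiraz et al.\ \cite{amiraz} showed that, for Gaussian means, voting needs only sublinear total communication at gaps of order $\sqrt{(\log d)/n}$. Lower bounds of this kind constrain $M$ times the message length. They say nothing about the message length once $M$ exceeds $d/(n\Delta^2)$.

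\emph{Bounds for sums}: The cost of seeing only the sum of the messages has been studied for frequency estimation \cite{chen} and heavy hitters \cite{gascon}. For selection, Asi et al.\ \cite{asi} recently proved that $\Omega(\sqrt d)$ users are needed when noise is added to the sums for privacy. Their bound allows interaction, but it concerns the number of users and not the message length. Feldman and Ghazi \cite{feldman} studied the related model of statistical queries on tuples of samples.

In this paper, we prove a lower bound that remains in force when machines are plentiful, and we give a protocol that nearly meets it. We consider protocols that form a shortlist of $K$ attributes from one sum of $B$-bit messages. The attributes may be dependent, and $n\ge\log d$. Put $\Lambda=\min\{n,\log(Md)\}$. There are three regimes.

1) \emph{Polynomially many machines}. The gap $\sqrt{(\log d)/n}$ is optimal up to a constant factor, even if $KB$ is allowed to be as large as $d^{1-\eta}$.

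2) \emph{Up to exponentially many machines}. The gap decreases like $(\log d)^2/(\sqrt n\,\log^{3/2}M)$. Thus voting can be beaten by an unbounded factor with short messages, but only at this slow rate.

3) \emph{Still more machines}. Progress stops at about $((\log d)/n)^2$. Meng et al.\ \cite[Theorem 4.2]{meng} pointed out that quantized histograms have a bias that more data cannot remove. Our result shows that every short sum has such a bias if the additional data arrive as additional machines.

In regimes 2) and 3), the lower bound assumes $\Lambda\le e^{c\sqrt{\log d}}$ and $KB^2<e^{\sqrt{\log d}}$. For $n\le d^{O(1)}$ it matches the upper bound within a factor $O(\log^2(2\Lambda/\log d))$. The lower bound allows any further processing of the shortlist, such as the histogram stage of PV-Tree. It does not cover interactive protocols that may later choose an attribute outside the shortlist.

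\section{Decision Trees and Sum Protocols}

Fix a tree node. Each of $M$ machines holds $n$ independent samples from a distribution $P$ of $(X_1,\dots,X_d,Y)$. Each attribute has at most $b$ candidate split points $w$. Logarithms are natural unless a base is shown, and $c,C$ denote positive absolute constants.

\begin{definition}
The information gain and the variance gain of attribute $j$ are
\begin{align*}
IG_j&=\max_w\big\{H(Y)-H(Y\mid \mathbf 1\{X_j<w\})\big\},\\
VG_j&=\max_w\big\{\mathrm{Var}(Y)-\E\,\mathrm{Var}(Y\mid \mathbf 1\{X_j<w\})\big\}.
\end{align*}
Let $G_j$ denote either one. We say that $P$ has gap $\Delta$ if some attribute $j^*$ satisfies $G_{j^*}\ge G_j+\Delta$ for all $j\ne j^*$.
\end{definition}

\begin{definition}
Let $B,K\ge1$ be integers. A $(B,K)$ sum protocol uses an abelian group $\Gamma$ with $|\Gamma|\le2^B$ and a public random string. Machine $i$ computes $Z_i\in\Gamma$ from its data, the public string and private coins, by a rule that may depend on $i$. From $Z_1+\dots+Z_M$ and the public string, a decoder outputs a shortlist of at most $K$ attributes. The protocol resolves gap $\Delta$ on a class of distributions if, for every $P$ in the class with gap $\Delta$, the shortlist contains $j^*$ with probability at least $2/3$.
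\end{definition}

Gathering messages is a special case of adding them, because each machine can write in its own coordinates. The voting stage of PV-Tree is therefore a sum protocol with $K=2k$, whether the votes are gathered or tallied.

Our lower bound uses the class $\mathcal P_d$ of distributions in which $Y$ and each $X_j$ are uniform bits and
\[
a_j=P(X_j=Y)\in[1/2,7/8].
\]
In this class $VG_j=(a_j-1/2)^2$ and $IG_j=\log2-h(a_j)$, where $h$ is the binary entropy. The attributes need not be independent of one another. The setup of \cite{meng} writes their law as a product, but the analysis there combines attributes only through a union bound. We make no lower-bound claim for independent attributes.

Throughout, $d\ge3$, $n\ge\log d$, and
\[
\Lambda=\min\{n,\log(Md)\},\qquad \lambda=\frac{\Lambda}{\log d}\ge1,\qquad
\Delta^*=\frac{\log^2d}{\sqrt n\,\Lambda^{3/2}}=\lambda^{-3/2}\sqrt{\frac{\log d}{n}}.
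\]

\section{Block Voting}\label{sec:alg}

This section describes the protocol that nearly meets our lower bound. It applies in two cases, which we call \emph{bounded losses}:
\begin{itemize}
\item variance gain with $Y\in[0,1]$;
\item information gain with $Y\in\{0,1\}$, when $P(Y=1\mid\text{child})\in[1/8,7/8]$ for each nonempty child of each candidate split.
\end{itemize}
Both cases include $\mathcal P_d$.

A \emph{stump} consists of an attribute, a split point and two leaf predictions. The predictions come from $n+1$ equally spaced points of $[0,1]$ in the first case and of $[1/8,7/8]$ in the second. With $L=\log(2dbn)$, the number of stumps is $N\le db(n+1)^2\le e^{2L}$. The loss is the squared error in the first case and one third of the log loss in the second, so it lies in $[0,1]$.

For each of its samples and each stump $h$, a machine tosses a coin that shows heads with probability $3/4-\mathrm{loss}/2$. For fixed $h$ these coins are i.i.d., with mean $x_h\in[1/4,3/4]$. Let $\hat x_i$ be the largest fraction of heads that any stump obtains on machine $i$.

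Let $c_1$ be a small constant and $C_1$ a large one. If $\Lambda\le C_1L$, machine $1$ reports the attribute of its best stump and the other machines send zero. Otherwise $\log M\ge\Lambda-\log d\ge\Lambda/2$, and only the first $M'=\lfloor e^{\Lambda/2}\rfloor$ machines take part. Set
\[
q=2\lfloor c_1\Lambda\rfloor,\qquad s=\lfloor n/q\rfloor,\qquad \omega=\frac1{100\sqrt s},\qquad R=\Big\lceil\frac{4\sqrt{\Lambda/n}}{\omega}\Big\rceil+3=O(1).
\]
A \emph{level} is an integer multiple of $\omega$. Each bit position of the attribute index divides the stumps into two \emph{classes}, according to the value of that bit. The protocol has three steps.

\emph{Local Approval}: Each machine forms $q$ disjoint blocks of $s$ samples. A block \emph{approves} a stump at level $y$ if at least $sy$ of its coins for that stump are heads. For each class and each $v\in\{0,\dots,q\}$, the machine counts the stumps in the class that are approved by exactly $v$ blocks.

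\emph{Global Counting}: Machine $i$ reports these counts for the levels $y$ with $|y-\hat x_i|\le2\sqrt{\Lambda/n}+\omega$. These are at most $R$ consecutive levels, and the counts for level $y$ go into register $(y/\omega)\bmod R$. Machine $1$ also reports $n\hat x_1$ in a separate coordinate. The messages are added.

\emph{Best Attribute Decoding}: The decoder takes the level nearest to $\hat x_1$ and reads its register. For a class with summed counts $N_0,\dots,N_q$, it computes
\[
\hat m_a=\frac1{M'}\sum_{v=0}^qN_v\frac{\binom va}{\binom qa},\qquad
\hat F(u)=\sum_{a=0}^q\tau_a\,u^{-a}\,\hat m_a ,
\]
where $\sum_a\tau_az^a=T_{q/2}(z)^2$ and $T_{q/2}$ is the Chebyshev polynomial of degree $q/2$. The \emph{height} of the class is the largest $u\in[1/4,1]$ with $\hat F(u)\ge2N$, or $0$ if there is none. At each bit position the decoder picks the class of greater height. The chosen bits spell out its answer.

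Some ingredients are borrowed. The quantities $\hat m_a$ are the usual moment estimates for a population of coins \cite{tian}. Chebyshev polynomials locate the top of that population as they locate the top eigenvalue in the Lanczos method \cite{kw}. Reading an index bit by bit is standard for heavy hitters \cite{cm}. The blocks are what produce the exponent $3/2$. They magnify a gap $\Delta$ to about $\Delta\sqrt{n/q}$, and $q$ moments then detect a magnified gap of order $(L/q)^2$.

\section{Theoretical Analysis}

Our main result is the following lower bound. It holds for both information gain and variance gain.

\begin{theorem}\label{thm:lower}
Let $d\ge C$, $n\ge\log d$ and $M\ge1$, and let $r$ be an integer with $4\le r\le\log d$. If a $(B,K)$ sum protocol resolves gap $c\sqrt{\Lambda/n}\;d^{-2/(r-3)}$ on $\mathcal P_d$, then
\[
K\cdot B\cdot\min\{\log(2M),\;B+n\log(2r)\}\ \ge\ \frac{c\,d}{(C\Lambda/r)^r\,\log^4d}.
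\]
\end{theorem}

\begin{corollary}\label{cor}
Let $n\ge\log d$, and consider $(B,K)$ sum protocols on $\mathcal P_d$.
\begin{enumerate}
\item[(a)] For all $A,\eta>0$ there is $c_{A,\eta}>0$ such that, for all large $d$ and all $M\le d^A$, resolving gap $c_{A,\eta}\sqrt{(\log d)/n}$ requires $KB\ge d^{1-\eta}$.
\item[(b)] If $d\ge C$ and $\Lambda\le e^{c\sqrt{\log d}}$, resolving gap $c\,\Delta^*/\log^2(2\lambda)$ requires $KB^2\ge e^{\sqrt{\log d}}$.
\end{enumerate}
\end{corollary}

The full proofs are in the appendix. The argument has three parts. (1) We divide the attributes into clusters and hide one informative attribute in each. A parameter in $r$ dimensions decides which cluster wins. Whatever its value, a local data set is nearly a mixture of the same $(C\Lambda/r)^r$ \emph{types}. (2) Because messages are added, one table of partial sums, with few entries per type, reproduces the decoder's input for each possible winning cluster. This remains true when all machines use different rules. (3) The table must then carry information about the hidden attribute of every cluster. That is impossible if there are many more clusters than bits in the table.

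Part (3) is the standard argument for the index problem \cite{knr}. Listing all messages that can arise as a short index varies is an idea from simultaneous-message lower bounds \cite{bgkl}. Our work lies in the mixtures of part (1) and in the table of part (2).

In the other direction, we prove the following guarantee.

\begin{theorem}\label{thm:upper}
For bounded losses and $n\ge\log d$, Block Voting is a sum protocol with $K=1$ and $B=O(\Lambda^2\log d)$ that resolves gap
\[
\frac{C\log^2(2dbn)}{\sqrt n\,\Lambda^{3/2}} .
\]
If $n,b\le d^{O(1)}$, this gap is $O(\Delta^*)$.
\end{theorem}

We now discuss the role of each parameter. In items 1--3, assume that $n\le d^{O(1)}$, that $\Lambda\le e^{c\sqrt{\log d}}$, and that the budget satisfies $B\ge C\Lambda^2\log d$ and $KB^2<e^{\sqrt{\log d}}$. Such budgets exist for large $d$ when $c$ is small. The smallest resolvable gap on $\mathcal P_d$ then lies between $c\Delta^*/\log^2(2\lambda)$ and $O(\Delta^*)$.

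1. \emph{Local sample size $n$:} Up to the factor $\log^2(2\lambda)$, the gap falls like $n^{-2}$ while $n\le\log(Md)$, and like $n^{-1/2}$ afterwards.

2. \emph{Dimension $d$:} Its contribution changes from $\sqrt{\log d}$, with polynomially many machines, to $\log^2d$, with exponentially many.

3. \emph{Number of machines $M$:} Dividing the gap $\sqrt{(\log d)/n}$ by a large factor $t$ takes $d^{\,t^{2/3}}$ machines, up to constants and powers of $\log t$ in the exponent, as long as $\log(Md)\le n$. If $n\le e^{c\sqrt{\log d}}$, Corollary~\ref{cor}(b) applies to \emph{every} $M$. Hence no number of machines resolves gap
\[
c\left(\frac{\log d}{n\log(2n/\log d)}\right)^2 .
\]

4. \emph{Shortlist size $K$ and message length $B$:} The exponent $1$ in Corollary~\ref{cor}(a) cannot be increased. One may keep all $d$ attributes. One may also add up all histograms, which takes $B=O(d\log(Mn))$ and resolves gap $O(\sqrt{(\log d)/(Mn)})$ with $K=1$.

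\section{Comparison with Separate Messages}

Bounds on total communication, such as those of \cite{shamir,braverman}, also apply to a coordinator that reads every message separately. No bound for that model can imply Theorem~\ref{thm:lower}.

To see this, let $M=d^2$ and $n\le d^{O(1)}$. Assign $d$ machines to each attribute $j$, and let each report how many of its samples satisfy $X_j=Y$. The messages have $O(\log d)$ bits. By Hoeffding's inequality, they resolve gap $O(\sqrt{(\log d)/(nd)})$ on $\mathcal P_d$. With the same machines, Corollary~\ref{cor}(a) shows that a sum protocol with $K=1$ needs $d^{1-\eta}$ bits per machine even for the much larger gap $c_{2,\eta}\sqrt{(\log d)/n}$. The restriction to one sum thus increases the message length exponentially.

\section{Conclusions}

For possibly dependent attributes and polynomially many machines, the gap needed by PV-Tree is the best that one sum of short messages can achieve, up to a constant. In the ranges stated above, further machines help at the rate $(\log M)^{-3/2}$ until the gap reaches about $((\log d)/n)^2$. We have not removed the factor $\log^2(2\lambda)$ between our two bounds. We also do not know how much a second, unrestricted round of sums can gain.

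\appendix
\section{Appendices}

We write $\TV$ for total variation distance and $[m]=\{1,\dots,m\}$. Besides standard inequalities, we use \emph{Tchakaloff's theorem} \cite{bt}: for a finite positive measure on a compact subset of $\mathbb R^r$ and an integer $D$, there is a positive measure on at most $\binom{D+r}{r}$ points of that set with the same integral for every polynomial of degree at most $D$.

\subsection{Theorem \ref{thm:lower} and its proof}

We need three lemmas. The first constructs latent variables whose samples fall into few types. The second constructs the table of partial sums. The third makes the size of the table independent of $M$.

\begin{lemma}\label{lem:types}
Under the assumptions on $d,n,M,r$ in Theorem~\ref{thm:lower}, there are distributions $p_1,\dots,p_d$ on a space $\Xi$, functions $f_1,\dots,f_d:\Xi\to[-1,1]$, distributions $Q_1,\dots,Q_H$ on $\Xi^n$ with $H\le(C\Lambda/r)^r$, and probability vectors $\pi_1,\dots,\pi_d$ on $[H]$, such that:
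\begin{enumerate}
\item[(i)] $\E_{p_l}f_l-\E_{p_l}f_{l'}\ge\gamma:=c\sqrt{\Lambda/n}\;d^{-2/(r-3)}$ whenever $l\ne l'$;
\item[(ii)] $\TV\big(p_l^{\otimes n},\sum_t\pi_l(t)Q_t\big)\le1/(20M)$ for all $l$;
\item[(iii)] if $n<\log(Md)$, then $\pi_l(t)\ge(2r)^{-n}$ for all $l,t$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof for $n\ge\log(Md)$:}
Here $\Lambda=\log(Md)\ge r$. Let $\sigma=d^{-1/(r-1)}/2$, and take a maximal $\sigma$-separated set of unit vectors in $\mathbb R^r$. The balls of radius $2\sigma$ around its points cover the shell $1\le|x|\le1+\sigma$. Comparing volumes, the set has at least
\[
\frac{(1+\sigma)^r-1}{(2\sigma)^r}\ge(2\sigma)^{1-r}=d
\]
points. Choose $d$ of them, $u_1,\dots,u_d$. With $\rho=\sqrt{\Lambda/n}\le1$, put
\[
p_l=\mathcal N(\rho u_l,I_r),\qquad f_l(\xi)=\mathrm{sign}\langle u_l,\xi\rangle .
\]
Then $\E_{p_l}f_{l'}=2\Phi(\rho\langle u_l,u_{l'}\rangle)-1$, where $\Phi$ is the standard normal distribution function. Since $1-\langle u_l,u_{l'}\rangle\ge\sigma^2/2$, the difference in (i) is at least $\Phi'(1)\rho\sigma^2$. This proves (i).

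For (ii), the statistic $x=n^{-1/2}(\xi_1+\dots+\xi_n)$ has law $\mathcal N(\theta,I_r)$ with $\theta=\sqrt\Lambda\,u_l$. The conditional law of the sample given $x$ does not depend on $l$. It therefore suffices to approximate the laws of $x$ by mixtures of $H$ fixed laws.

Put $\epsilon=e^{-2\Lambda}$. For $z\sim\mathcal N(0,I_r)$, Gaussian concentration and $r\le\Lambda$ give $\Pr(|z|>3\sqrt\Lambda)\le\epsilon$. Let $\mu$ be the standard Gaussian measure restricted to $|z|\le8\sqrt\Lambda$. For $|y|\le5\sqrt\Lambda$,
\[
\int e^{\langle z,y\rangle}d\mu(z)=e^{|y|^2/2}\Pr\big(|z+y|\le8\sqrt\Lambda\big)\in\big[(1-\epsilon)e^{|y|^2/2},\,e^{|y|^2/2}\big].
\]
In this integral $|\langle z,y\rangle|\le40\Lambda$. On that range, the Taylor polynomial of the exponential of degree $D=\lceil300\Lambda\rceil$ has error at most
\[
e^{40\Lambda}\Big(\frac{40e\Lambda}{D+1}\Big)^{D+1}\le e^{-260\Lambda}\le\epsilon .
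\]
Apply Tchakaloff's theorem to $\mu$ with degree $D$. It gives points $z_t$ and weights $w_t>0$, for $t\in[H]$, where $H\le\binom{D+r}{r}\le(C\Lambda/r)^r$. Both measures have mass at most one, so
\begin{equation}\label{eq:kernel}
\Big|\sum_tw_te^{\langle z_t,y\rangle}-e^{|y|^2/2}\Big|\le3\epsilon\,e^{|y|^2/2}\qquad\text{for all }|y|\le5\sqrt\Lambda .
\end{equation}
The density of $\mathcal N(\theta,I_r)$ equals $(2\pi)^{-r/2}e^{-|x|^2-|\theta|^2}e^{|x+\theta|^2/2}$, and it has mass at most $\epsilon$ outside $|x|\le4\sqrt\Lambda$. By \eqref{eq:kernel} with $y=x+\theta$, it is within $4\epsilon$ in $L^1$ of
\[
\sum_t\Big[(2\pi)^{-r/2}w_te^{-|\theta|^2+\langle z_t,\theta\rangle}\Big]\;e^{-|x|^2+\langle z_t,x\rangle}\,\mathbf 1\{|x|\le4\sqrt\Lambda\}.
\]
This is a nonnegative combination of $H$ densities that do not depend on $\theta$. Normalizing it at most doubles the $L^1$ error. The total variation error is thus at most $4\epsilon=4/(Md)^2\le1/(20M)$.

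\medskip
\noindent\textbf{Proof for $n<\log(Md)$:}
Here $\Lambda=n\ge r$. Let $V=\lceil10^4d^{1/(r-3)}\rceil$. The number of $z\in\mathbb Z^r$ with $|z|^2<r$ is at most $e^r(\sum_{i\in\mathbb Z}e^{-i^2})^r\le5^r$. A greedy choice therefore gives at least $(V/5)^r$ points of $[V]^r$ with pairwise squared distances at least $r$.

As in Behrend's construction \cite{behrend}, we pass to points on a common sphere. The sum of the coordinates takes at most $rV$ values, and the sum of their squares takes at most $rV^2$ values. Hence at least $V^{r-3}/(5^rr^2)\ge d$ of the points share both values. Take $d$ of them, subtract their common coordinate average, and divide by $V$. We obtain $u_1,\dots,u_d\in[-1,1]^r$ with zero coordinate sums, equal norms, and $|u_l-u_{l'}|^2\ge r/V^2$.

Let $\Xi=[r]$, $p_l(i)=(1+u_{l,i}/2)/r$ and $f_l(i)=u_{l,i}$. Then
\[
\E_{p_l}f_l-\E_{p_l}f_{l'}=\frac{\langle u_l,u_l-u_{l'}\rangle}{2r}=\frac{|u_l-u_{l'}|^2}{4r}\ge\frac1{4V^2},
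\]
which proves (i). Let $t$ range over the possible vectors of symbol counts in a sample of size $n$, and let $Q_t$ be uniform on the samples with counts $t$. There are at most $\binom{n+r}{r}\le(2en/r)^r$ such vectors. Property (ii) holds with zero error, and (iii) holds because $p_l(i)\ge1/(2r)$. \hfill$\Box$

\begin{lemma}\label{lem:table}
Let $\pi_1,\dots,\pi_m$ be probability vectors on $[H]$, let $0<\delta<1$, and put $J=\lceil\log_2(4mH)\rceil$. There is a family $\mathcal E$ of at most $2HJ^4\log(e/\delta)$ pairs $(I,t)$, with $I\subseteq[0,1)$ an interval and $t\in[H]$, that has the following property. For each $l$, the intervals of some subfamily $\mathcal E_l$ partition $[0,1)$, and
\[
\pi'_l(t)=\sum_{I:\,(I,t)\in\mathcal E_l}|I|\qquad\text{satisfies}\qquad\TV(\pi_l,\pi'_l)\le\delta .
\]
\end{lemma}

\noindent\textbf{Proof:}
We cover $[0,1)$ from left to right in stages. For each $l$ we keep a residual vector $v_l\ge0$, initially $\pi_l$. The total mass of each $v_l$ always equals the length $\alpha$ of the part not yet covered.

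Consider one stage. Sort the entries of $v_l$ in decreasing order. For $s$ a power of two, the entries of ranks $s,\dots,2s-1$ sum to at most $s$ times the entry of rank $s$. There are at most $J$ powers of two up to $H$. So for some such power $s_l$, there is a set $S_l$ of $s_l$ types with
\[
v_l(t)\ge\frac{\alpha}{s_lJ}\qquad\text{for all }t\in S_l .
\]
Take the next interval of length $\alpha/J^2$. For each power of two $s\le H$, cut it into $s$ equal pieces, and pair each type with $J$ independent uniformly random pieces of that subdivision. Add all these pairs, at most $HJ^2$ in number, to $\mathcal E$.

Fix $l$ and one of the $s_l$ pieces. The probability that this piece is paired with no type in $S_l$ is $(1-1/s_l)^{s_lJ}\le e^{-J}$. Since $mHe^{-J}<1$, we can fix the random choices so that this never happens.

For each $l$, put each of the $s_l$ pieces into $\mathcal E_l$ with one of its partners $t\in S_l$, and subtract its length from $v_l(t)$. A type receives at most $J$ pieces, of total length at most $\alpha/(s_lJ)$. Hence $v_l$ stays nonnegative, and its mass becomes $(1-J^{-2})\alpha$.

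After $\lceil J^2\log(1/\delta)\rceil$ stages we have $\alpha\le\delta$. Pair the remaining interval with type $1$, and add this pair to $\mathcal E$ and to every $\mathcal E_l$. Then $\TV(\pi_l,\pi'_l)\le\alpha\le\delta$, and $|\mathcal E|\le HJ^4\log(e/\delta)+1$. \hfill$\Box$

\begin{lemma}\label{lem:sum}
Let $\nu_i,\nu'_i$, for $i\in[M]$, be distributions on a finite abelian group $\Gamma$. Suppose that $|\nu'_i(g)-\nu_i(g)|\le\zeta\,\nu_i(g)$ for all $i$ and $g$, where $\zeta\le1/2$. Then
\[
\TV(\nu_1*\dots*\nu_M,\ \nu'_1*\dots*\nu'_M)\le\zeta|\Gamma|^3 .
\]
\end{lemma}

\noindent\textbf{Proof:}
Fix a character $\chi$ of $\Gamma$, and let $a_i,a'_i$ be its means under $\nu_i,\nu'_i$. Let $o_i$ be its most likely value under $\nu_i$, and put $e_i=\nu_i(\chi\ne o_i)$ and $x_i=e_i/|\Gamma|^2$. Then
\[
|a_i-a'_i|=\Big|\sum_g(\nu_i(g)-\nu'_i(g))(\chi(g)-o_i)\Big|\le2\zeta e_i=2\zeta|\Gamma|^2x_i .
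\]
Two independent draws $Z,\tilde Z$ from $\nu_i$ give different values of $\chi$ with probability at least $e_i$. Under $\nu'_i$ this probability is at least $e_i/4$, because $\nu'_i\ge\nu_i/2$. Distinct values of $\chi$ are at distance at least $4/|\Gamma|$. The identity $1-|\E\chi(Z)|^2=\frac12\E|\chi(Z)-\chi(\tilde Z)|^2$ now shows that $|a_i|^2$ and $|a'_i|^2$ are at most $1-2x_i$. Thus $|a_i|,|a'_i|\le1-x_i$. Replacing one factor at a time,
\[
\Big|\prod_ia_i-\prod_ia'_i\Big|\le2\zeta|\Gamma|^2\sum_ix_i\prod_{i'\ne i}(1-x_{i'})\le2\zeta|\Gamma|^2 .
\]
The last sum is at most one because it is the probability that exactly one of $M$ independent events occurs. By Fourier inversion, the two convolutions differ by at most $2\zeta|\Gamma|^2$ at each point of $\Gamma$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:lower}:}
Write $T=\min\{\log(2M),B+n\log(2r)\}$, and take the objects of Lemma~\ref{lem:types}, with $\gamma\le1/2$. The conclusion is trivial if $K>d/4$ or $H>d$, so assume neither holds. Let $m=\lfloor d/(4K)\rfloor\ge d/(8K)$.

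\emph{Step 1: the distributions.} Arrange $4Km$ of the attributes into $m$ clusters of size $4K$. Let $W=(W_1,\dots,W_m)$ choose one \emph{active} attribute in each cluster, independently and uniformly. For $l\in[m]$, define $P_{W,l}$ as follows. Draw $\xi\sim p_l$ and an independent uniform bit $Y$. Given $(\xi,Y)$, draw the attributes independently. The active attribute of cluster $l'$ equals $Y$ with probability $3/4+f_{l'}(\xi)/8$, and equals $1-Y$ otherwise. All other attributes are uniform bits.

Then $P_{W,l}\in\mathcal P_d$. Active attributes have $a_j\in[5/8,7/8]$. On this interval both gains are at least $1/64$ and have derivative at least $1/4$ in $a_j$. Inactive attributes have gain zero. By Lemma~\ref{lem:types}(i), the best attribute of $P_{W,l}$ is $W_l$, with gap $\gamma/32$. We choose the constant in the theorem so that the protocol resolves this gap.

\emph{Step 2: the table.} Apply Lemma~\ref{lem:table} to $\pi_1,\dots,\pi_m$, with
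\[
\delta=\frac1{20M}\quad\text{if }T=\log(2M),\qquad\qquad\delta=\frac{(2r)^{-n}2^{-3B}}{20}\quad\text{otherwise}.
\]
In both cases $|\mathcal E|\le CHT\log^4d$.

Draw the public string, and independent uniform points $U_1,\dots,U_M\in[0,1)$. Denote all of this by $\mathcal R$. It is independent of $W$. Independently for each machine $i$ and type $t$, draw $n$ latent variables from $Q_t$, generate $n$ samples from them using $W$ as in Step 1, and let $Z_{i,t}$ be the message of machine $i$ on these samples. Define the table $\mathcal A$ by
\[
\mathcal A_{I,t}=\sum_{i:\,U_i\in I}Z_{i,t}\in\Gamma,\qquad(I,t)\in\mathcal E .
\]
It has at most $|\mathcal E|B$ bits, and its construction does not single out any $l$.

\emph{Step 3: simulation.} Fix $l$, and put $\Sigma_l=\sum_{(I,t)\in\mathcal E_l}\mathcal A_{I,t}$. The intervals of $\mathcal E_l$ partition $[0,1)$, so $\Sigma_l=\sum_iZ_{i,t_i}$, where the types $t_i$ are i.i.d.\ with law $\pi'_l$.

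Condition on $W$ and the public string, and let $\nu_{i,t}$ be the law of $Z_{i,t}$. Put
\[
\nu_i=\sum_t\pi_l(t)\nu_{i,t},\qquad\nu'_i=\sum_t\pi'_l(t)\nu_{i,t}.
\]
Then $\Sigma_l$ has law $\nu'_1*\dots*\nu'_M$. By Lemma~\ref{lem:types}(ii), the true sum under $P_{W,l}$ is within $1/20$ of $\nu_1*\dots*\nu_M$ in total variation.

The two convolutions are also within $1/20$ of each other. If $\delta=1/(20M)$, this follows by coupling the types. Otherwise $\log(2M)>n$, so Lemma~\ref{lem:types}(iii) applies. It gives $|\pi'_l(t)-\pi_l(t)|\le\delta\le\zeta\pi_l(t)$ with $\zeta=2^{-3B}/20$, and we use Lemma~\ref{lem:sum}.

Consequently, the decoder applied to $\Sigma_l$ returns a shortlist containing $W_l$ with probability at least $2/3-1/10>1/2$.

\emph{Step 4: information.} This shortlist is a function of $(\mathcal A,\mathcal R)$. If $W_l$ were independent of $(\mathcal A,\mathcal R)$, the shortlist would contain it with probability at most $1/4$. By data processing, $I(W_l;\mathcal A,\mathcal R)$ is at least the relative entropy of Bernoulli$(1/2)$ with respect to Bernoulli$(1/4)$, which is $\frac12\log_2\frac43>\frac15$ bits. The $W_l$ are independent, and $W$ is independent of $\mathcal R$. Therefore
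\[
\frac m5\le\sum_lI(W_l;\mathcal A,\mathcal R)\le I(W;\mathcal A\mid\mathcal R)\le|\mathcal E|B\le CHTB\log^4d .
\]
Substituting $m\ge d/(8K)$ and $H\le(C\Lambda/r)^r$ proves the theorem. \hfill$\Box$

\subsection{Corollary \ref{cor} and its proof}

Let $C\ge1$ be the constant in Theorem~\ref{thm:lower}.

\medskip
\noindent\textbf{Proof of (a):}
Here $\log d\le\Lambda\le(A+1)\log d$. Choose $\beta\in(0,1)$ so small that $\beta\log(2C(A+1)/\beta)\le\eta/2$, and put $r=\lfloor\beta\log d\rfloor$. For large $d$,
\[
(C\Lambda/r)^r\le d^{\eta/2},\qquad d^{-2/(r-3)}\ge e^{-4/\beta}.
\]
So the gap in Theorem~\ref{thm:lower} is at least $ce^{-4/\beta}\sqrt{(\log d)/n}$. Resolving it requires $KB\log(2M)\ge cd^{1-\eta/2}/\log^4d$, and hence $KB\ge d^{1-\eta}$ for large $d$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of (b):}
Let $u\ge1$ solve $e^u=3C\lambda u$, so that $u=\Theta(\log(2\lambda))=O(\log\Lambda)$. Put $r=\lfloor(\log d)/u\rfloor$. If the constant in the assumption $\Lambda\le e^{c\sqrt{\log d}}$ is small enough, then
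\[
r\ge u+3,\qquad 2^{r/2}\ge e^{\sqrt{\log d}}\ge\Lambda^7 .
\]
From $ru\le\log d<(r+1)u$ and $r\ge4$ we get $C\Lambda/r\le\frac54C\lambda u\le e^u/2$. Hence $(C\Lambda/r)^r\le2^{-r}d$. We also get
\[
d^{1/(r-3)}\le e^{u+4u/(r-3)}\le3e^4C\lambda u .
\]
So the gap in Theorem~\ref{thm:lower} is at least a constant times $\sqrt{\Lambda/n}/(\lambda u)^2=\Delta^*/u^2$.

The minimum in that theorem is at most $B+\Lambda\log(2r)$, since either $\Lambda=n$ or $\Lambda\ge\log(2M)$. Resolving the gap thus requires $KB(B+\Lambda\log(2r))\ge c2^r/\log^4d$. As $r\le\log d\le\Lambda$, for large $d$ this gives $KB^2\ge2^r/\Lambda^7\ge e^{\sqrt{\log d}}$. \hfill$\Box$

\subsection{Theorem \ref{thm:upper} and its proof}

\textbf{Proof:}
We use the notation of Section~\ref{sec:alg}. The constants are chosen in this order: $c_1\le1/100$ small, then $C_1$ large, then $C$ large. Let $\Delta=CL^2/(\sqrt n\,\Lambda^{3/2})$ and $x^*=\max_hx_h$.

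\emph{Step 1: from gains to coins.} For a fixed split, the best leaf predictions are the conditional means of $Y$. Rounding them to the grid raises the expected loss by $O(n^{-2})$, since on the allowed range the expected loss has a bounded second derivative and its first derivative vanishes at the optimum. So the largest $x_h$ among the stumps of attribute $j$ is
\[
\text{const}+VG_j/2-O(n^{-2})\qquad\text{or}\qquad\text{const}+IG_j/6-O(n^{-2}),
\]
where the constant term does not depend on $j$. Since $\Lambda\le n$, we have $\Delta\ge C/n^2$. Hence $x^*$ is attained by a stump of $j^*$, and
\begin{equation}\label{eq:gap}
x_h\le x^*-\Delta/7\qquad\text{for every stump $h$ of any other attribute.}
\end{equation}
By Hoeffding's inequality, with probability at least $1-2Ne^{-18L}\ge0.99$, all fractions of heads on machine $1$ are within $3\sqrt{L/n}$ of their means. If $\Lambda\le C_1L$, then $\Delta/7>6\sqrt{L/n}$ for large $C$. On this event machine $1$ reports $j^*$, using $\lceil\log_2d\rceil$ bits.

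From now on let $\Lambda>C_1L$. The message has $O(q\log d)$ counters. Each sum is at most $\max\{M'N,n\}=e^{O(\Lambda)}$. We take $\Gamma$ to be a product of cyclic groups large enough to avoid overflow, which gives $B=O(\Lambda^2\log d)$.

\emph{Step 2: the level.} We have $\omega\ge\sqrt{q/n}/100\ge3\sqrt{L/n}$ for large $C_1$. On the event of Step 1, the decoder's level $y$ therefore satisfies $|y-x^*|\le2\omega$. With probability at least $1-2NM'e^{-2\Lambda}\ge0.99$, every participating machine has $|\hat x_i-x^*|\le\sqrt{\Lambda/n}$. Then all of them report level $y$, and the register read by the decoder holds exactly the summed counts for that level.

\emph{Step 3: the moments.} Fix one of the at most five levels $y$ with $|y-x^*|\le2\omega$. Consider the counts of all $M'$ machines at this level, whether reported or not. Put $g(x)=\Pr(\Bin(s,x)\ge sy)$. On one machine, the number $v$ of blocks approving $h$ is $\Bin(q,g(x_h))$. So $\binom va/\binom qa\in[0,1]$ has mean $g(x_h)^a$.

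For a class $\mathcal C$, the estimate $\hat m_a$ is thus an average of $M'$ independent variables in $[0,N]$, with mean $\sum_{h\in\mathcal C}g(x_h)^a$. Its error exceeds $N(M')^{-1/4}$ with probability at most $2e^{-2\sqrt{M'}}$. There are $O(q\log d)$ choices of level, class and $a$. With probability at least $0.99$, all of the errors are within this bound.

The Chebyshev recurrence shows that the absolute values of the coefficients of $T_p$ sum to at most $(1+\sqrt2)^p$. Hence $\sum_a|\tau_a|u^{-a}\le10^q$ for $u\ge1/4$. Define
\[
F(u)=\sum_{h\in\mathcal C}T_{q/2}\big(g(x_h)/u\big)^2 .
\]
For all $u\in[1/4,1]$ we then have
\begin{equation}\label{eq:F}
|\hat F(u)-F(u)|\le10^qN(M')^{-1/4}\le N/2 .
\end{equation}

\emph{Step 4: magnifying the gap.} Taking $c_1$ small makes $s$ larger than any prescribed constant. We have $x^*\in[1/4,3/4]$ and $|sy-sx^*|\le0.02\sqrt s$. The Berry--Esseen theorem gives $g^*:=g(x^*)\ge1/3$. For $x\in[x^*-\omega,x^*]$, Stirling's formula gives
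\[
g'(x)=s\Pr\big(\Bin(s-1,x)=\lceil sy\rceil-1\big)\ge c\sqrt s ,
\]
because $\lceil sy\rceil-1$ is within $0.03\sqrt s+2$ of the mean. Since $g$ is increasing, \eqref{eq:gap} implies that every stump of an attribute other than $j^*$ has
\[
g(x_h)\le g^*-\kappa,\qquad\kappa=c_2\min\{1,\Delta\sqrt s\},
\]
for an absolute constant $0<c_2\le1/12$. Moreover $q\ge c_1\Lambda\ge c_1C_1L$, and $s\ge n/(2q)$ gives
\[
q^2\Delta\sqrt s\ge(c_1\Lambda)^{3/2}\sqrt{n/2}\;\Delta=c_1^{3/2}CL^2/\sqrt2 .
\]
For large $C_1$ and $C$, it follows that $q\sqrt\kappa\ge\log_2(12N)$.

\emph{Step 5: decoding.} Fix a bit position. Consider first the class that does not contain the stumps of $j^*$. For $u\ge g^*-\kappa\ge1/4$, all arguments $g(x_h)/u$ lie in $[0,1]$, so $F(u)\le N$. By \eqref{eq:F}, the height of this class is less than $g^*-\kappa$.

For the other class, take $u=g^*-\kappa/2$, so that $g^*/u\ge1+\kappa/2$. Every term of $F(u)$ is nonnegative, and $T_p(z)\ge\frac12(z+\sqrt{z^2-1})^p$ for $z\ge1$. The best stump alone therefore gives
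\[
F(u)\ge\tfrac14(1+\sqrt\kappa)^q\ge\tfrac14\,2^{q\sqrt\kappa}\ge3N .
\]
By \eqref{eq:F}, the height of this class is at least $g^*-\kappa/2$.

Thus every bit of $j^*$ is decoded correctly on the events of Steps 1--3, which hold together with probability at least $0.97$. \hfill$\Box$

\end{document}
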